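\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,microtype,cite}
\usepackage[margin=0.8in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\Toff{T_{\mathrm{off}}}
\def\Ton{T_{\mathrm{online}}}
\def\PRICE{\mathsf{PRICE}}
\def\bbE{\mathbb{E}}

\title{The Price of Finite Batteries in Online Transmitter-Receiver Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter and an ON-OFF receiver harvest arbitrary energy arrivals into finite, initially full batteries, under a common controller. Suppose that an offline policy can send $B_0$ bits by time $T$. For the Gaussian channel, we find the smallest $R$ such that an online policy can guarantee $B_0/R$ bits by time $T$, to within an absolute additive constant, for all battery sizes, message sizes and peak powers. For fixed batteries and no peak power limit, $R=\ln B_0-\ln\ln\ln B_0+O(1)$. Randomization and unlimited extra time improve this by at most an additive constant. Without a peak power limit, we also classify all unbounded, sublinear, concave rate functions: either $R=\Theta(\ln B_0)$ or $R$ is infinite, according to the convergence of an explicit series.
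\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, finite battery, online algorithm, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}
Links in which only the transmitter harvests energy have been studied extensively. The results include optimal offline policies for infinite and finite batteries \cite{YangUlukus,Tutuncuoglu}, near-optimal online policies for i.i.d.\ arrivals \cite{ShavivOzgur}, and, for infinite batteries, online policies that finish within twice the offline time on every input \cite{Vaze,VazePillai}. Links with a harvesting receiver have been studied under stochastic arrivals, e.g., in \cite{DoshiVaze,Sharma}.

Nagda, Satpathi and Vaze \cite{Nagda} considered arbitrary arrivals at both ends, with a receiver that draws a fixed power whenever it is \textit{on}. They showed that, with infinite batteries, $B_0$ bits can still be sent online within twice the offline time, and they deferred the finite battery case. The journal version \cite{Satpathi} proves that the factor two is optimal. It also observes that with finite batteries an online policy may never finish, and for that case it turns to arrivals with a known distribution. This leaves open what can be guaranteed with finite batteries when nothing is known about the arrivals. For all that the observation shows, an online policy might always be able to deliver half of the message.

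In this paper, we answer this question. In the spirit of resource augmentation \cite{KP}, we say that an online policy has \emph{loss} $R$ if it always sends $B_0/R$ bits by the time the optimal offline policy sends $B_0$. Let the transmitter battery hold energy $C$, let the receiver battery hold $D$ units of \textit{on} time, and let $P\le\infty$ be the peak transmit power. Both batteries start full and, as in \cite{Satpathi}, there is a common controller. For the Gaussian rate function $\ln(1+p)$, the answer is expressed through
\begin{equation}
\begin{aligned}
X&=\min\{B_0/D,\ \ln(1+P)\},\\
A&=\ln\big(e+C/D+\ln(1+X)\big),\\
L&=\ln(1+X/A).
\end{aligned}\label{eq:L}
\end{equation}

To see why the second battery matters, suppose that the receiver is charged once and energy then keeps arriving at the transmitter. This energy cannot all be stored, and using it consumes \textit{on} time. If the arrivals are about to stop, the receiver should listen now. If they will continue, it should save its \textit{on} time for many short bursts of high power. The receiver thus faces a one-way trading problem \cite{ElYaniv}, in which the price is the rate of the link.

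This paper makes the following contributions.
\begin{itemize}
\item For the Gaussian channel, we give a deterministic policy, depending only on the two current battery levels, with loss at most $L+38$. No online policy has loss below $L-9$, even if it is randomized and has no deadline. For fixed $C,D$ and $P=\infty$, the optimal loss is therefore $\ln B_0-\ln\ln\ln B_0+O(1)$. For $B_0\ge D\ln(1+P)$, it is $(1+o(1))\ln\ln P$ as $P\to\infty$.
\item For the Gaussian channel with fixed $C,D$ and $P=\infty$, we draw two consequences. First, scaling the battery and harvest of the receiver by a factor of order $\ln B_0$ is necessary and sufficient for constant loss, and no constant scaling of the transmitter can replace it. Second, on inputs whose offline finish time grows at most linearly in the message size, the optimal deterministic competitive ratio for the finish time is $(1+o(1))\ln B_0$.
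\item For $P=\infty$, we cover every rate function allowed in \cite{Nagda}. The optimal loss is either $\Theta(\ln B_0)$ or infinite, and we give the exact criterion. In particular, for no such rate function can a fixed fraction of every message be guaranteed.
\end{itemize}

Our policy prices each resource by how depleted it is. This idea is standard in online routing \cite{AAP}, and was applied to rechargeable nodes in \cite{LSS}. Concave revenues and replenished inventories are treated in \cite{Lin} and \cite{YangRen}, respectively. The closest in method is the bundle trading algorithm of Azar et al.\ \cite{Azar}, which handles several capped, restocked inventories, with a guarantee logarithmic in a given range of values. Here no such range is given, since the useful rates can be arbitrarily large or small. We deal with large rates by an energy price that vanishes very fast near a full battery, and with small rates by letting the receiver's price depend on the transmitter's battery. One round of our lower bound adapts the argument of \cite{ElYaniv}, and we chain the rounds so that knowing $B_0$ does not help.

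\section{System Model}
The rate function $g:[0,\infty)\to[0,\infty)$ is continuous, increasing and concave, with $g(0)=0$, $g(\infty)=\infty$ and $g(p)/p\to0$ as $p\to\infty$. The \emph{Gaussian channel} is $g(p)=\ln(1+p)$. We absorb constants into the units and still speak of bits. A policy is a measurable power profile $p(t)\in[0,P]$, and the receiver is \textit{on} exactly when $p(t)>0$. The number of bits sent by time $t$ is $B(t)=\int_0^t g(p(x))\,dx$.

Receiver energy is measured in units of \textit{on} time. The capacities $C,D$ are positive and finite, and we write $\theta=C/D$. An input is a sequence of arrivals at the two ends, finitely many in any bounded interval. Let $u$ and $v$ be the \emph{empty fractions} of the transmitter and receiver batteries. Initially $u=v=0$, and between arrivals
\[
\dot u=p/C,\qquad \dot v=\mathbf 1\{p>0\}/D .
\]
An arrival of energy $\mathcal E$ changes $u$ to $(u-\mathcal E/C)^+$, and an arrival of \textit{on} time $\Gamma$ changes $v$ to $(v-\Gamma/D)^+$. A policy must keep $u,v\le1$.

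If a policy uses at most $E$ energy and at most $t$ \textit{on} time during some period, then by concavity
\begin{equation}
\text{bits sent in that period}\ \le\ t\,g(E/t).\label{eq:jensen}
\end{equation}
The same holds with expected energy and expected bits.

Let $\Toff(b)$ be the infimum of the times by which some policy sends $b$ bits on the given input. An online policy knows $g,C,D,P,B_0$ and the past arrivals at both ends. Considering all inputs with $\Toff(B_0)<\infty$, we define two quantities.
\begin{itemize}
\item $R(B_0)$ is the infimum of the $\rho\ge1$ for which some deterministic online policy always has $B(\Toff(B_0))\ge B_0/\rho$.
\item $R_\infty(B_0)$ is the infimum of the $\rho\ge1$ for which some randomized online policy always has $\bbE B(\infty)\ge B_0/\rho$. The input may not depend on the random choices.
\end{itemize}
Clearly $R_\infty\le R$. Our upper bounds are for $R$, and the matching lower bounds are for $R_\infty$.

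\textit{Notation:} For $z\ge0$, let
\[
H(z)=\sup_{0\le p\le P}\ \big(g(p)-zp\big).
\]
This is the value of one unit of \textit{on} time when energy has price $z$. The function $H$ is non-negative, convex, non-increasing and finite for $z>0$, and $H(z)\to H(0)=g(P)$ as $z\to0$.

\section{Online Algorithm}
We first describe a family of policies, called $\PRICE$, and a condition under which they have loss $\rho$. We then choose the parameters for the Gaussian channel.

\subsection{PRICE}
The parameters are numbers $0\le\ell\le a$ and $v_0\in(0,1)$, a power rule $\pi(u)$, and two non-decreasing functions $\lambda,M$ on $[0,1]$, with $\lambda(0)=0$ and $M=0$ on $[0,v_0]$. Both functions are continuous and piecewise smooth, with at most countably many pieces. The price of energy is $\lambda(u)$, and the price of \textit{on} time is
\begin{align*}
\mu(u,v)&=\min\{v/v_0,1\}\,h(\lambda(u))+M(v),\\
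\text{where }\ h(z)&=\min\{a,\max\{\ell,H(z)\}\}.
\end{align*}
Call a state $(u,v)$ \emph{profitable} if $H(\lambda(u))>\mu(u,v)$. A profitable state with $u=1$ or $v=1$ is \emph{blocked}.

\textit{Online Algorithm:} Transmit with power $\pi(u)$ if the state is profitable and not blocked. Otherwise stay \textit{off}.

Our power rules are bounded away from zero on compact subsets of $\{u:H(\lambda(u))>0\}$, so the trajectory is determined by $dt=C\,du/\pi(u)$. The value $\pi(0)$ is immaterial. Once the policy turns \textit{off}, its state is frozen until the next arrival. Since $H(z)>h(z)$ forces $h(z)=a$, in a profitable state
\begin{equation}
v\ge v_0\ \Longrightarrow\ \mu(u,v)=a+M(v).\label{eq:mu}
\end{equation}

\begin{lemma}\label{lem:price}
Suppose that, for some $\sigma\ge0$ and $\rho\ge1$,
\begin{enumerate}
\item[(i)] $h$ is $\sigma\theta$-Lipschitz;
\item[(ii)] in every profitable state in $(0,1)^2$ at which $\lambda'$ and $\partial_v\mu$ exist,
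\[
H(\lambda)+\big(\lambda+(1+2\sigma)\lambda'\big)\pi+\partial_v\mu\le\rho\,g(\pi);
\]
\item[(iii)] in every blocked state, $C\lambda+D\mu\ge B_0$.
\end{enumerate}
Then $\PRICE$ sends at least $B_0/\rho$ bits by time $\Toff(B_0)$.
\end{lemma}
Condition (ii) says that the bits sent pay for every rise in the prices. Condition (iii) says that an empty battery obstructs the policy only after enough has been paid.
\begin{proof}
Take any comparison policy on the same input, with power $p^*$, state $(u^*,v^*)$ and bits $B^*$. Let $\Phi=\Phi_1+\Phi_2$, where
\begin{align*}
\Phi_1&=C\Big[(1-u^*)\lambda(u)+\int_0^u\lambda(x)\,dx\Big],\\
\Phi_2&=D\Big[(1-v^*)\mu(u,v)+\int_0^v\mu(u,x)\,dx\Big]\\
&\quad+2\sigma C\lambda(u).
\end{align*}
Then $\Phi\ge0$, and initially $\Phi=0$. The bracket in $\Phi_2$ depends on $u$ only through $h(\lambda(u))$, with a coefficient in $[0,2]$. As $h$ is non-increasing, (i) shows that, as a function of $z=\lambda(u)$,
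\begin{equation}
\Phi_2\text{ is non-decreasing and $2\sigma C$-Lipschitz.}\label{eq:cross}
\end{equation}

\textit{Arrivals do not increase $\Phi$.} Let energy $C\epsilon$ arrive. If $\epsilon\ge u$, then $\Phi_1$ becomes $0$. Otherwise $1-u^*$ rises by at most $\epsilon$, so the first term in the bracket of $\Phi_1$ rises by at most $\epsilon\lambda(u-\epsilon)$, while the integral falls by at least this amount. By \eqref{eq:cross}, $\Phi_2$ does not rise either. For an arrival at the receiver, apply the same argument to the bracket of $\Phi_2$, using that $\mu(u,\cdot)$ is non-decreasing and $\mu(u,0)=0$.

\textit{Between arrivals,} $\Phi$ is absolutely continuous. The comparison policy contributes
\[
g(p^*)-\lambda p^*-\mu\mathbf 1\{p^*>0\}\le(H(\lambda)-\mu)^+
\]
to the derivative of $B^*+\Phi$. If the state is not profitable, this bound is zero and $(u,v)$ does not move. If $\PRICE$ is transmitting, then by \eqref{eq:cross} the motion of $(u,v)$ contributes at most
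\[
\big(\lambda+(1+2\sigma)\lambda'\big)\pi+\mu+\partial_v\mu
\]
at almost every time. By (ii), the two contributions add up to at most $\rho g(\pi)$. Hence
\begin{equation}
B^*(t)+\Phi(t)\le\rho B(t)\label{eq:invariant}
\end{equation}
up to and including the first time at which the state is blocked.

If there is such a time $t_1$, take the comparison policy to be always \textit{off}. Then $u^*=v^*=0$, and (iii) gives $\rho B(t_1)\ge C\lambda+D\mu\ge B_0$. Together with \eqref{eq:invariant}, this yields $\rho B(t)\ge\min\{B_0,B^*(t)\}$ for all $t$ and all comparison policies. The lemma follows by continuity of $B$.
\end{proof}

\subsection{Prices for the Gaussian Channel}
Let $g(p)=\ln(1+p)$. Set $k=L+18$ and $w=\frac12\ln k>1$, and define
\[
G(s)=w+\big((\sqrt s-1)^+\big)^2,\qquad s\ge0.
\]
Since $(1+y)^2\le2+2y^2$, we have
\begin{equation}
G(s)\ge\max\{w,\ s/2,\ s-2\sqrt s\}.\label{eq:G}
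\end{equation}
At the transmitter, with $s=1/u-1$, we use
\[
\lambda(u)=e^{-s},\qquad \pi(u)=\min\{P,\ e^{G(s)}-1\}.
\]
At the receiver, we use $v_0=4/k$ and
\[
\ell=\min\{w,g(P)\},\qquad a=\max\{\ell,\ \ln(1+\theta)-1\}.
\]
Starting from $M(v_0)=0$, let $M$ solve $M'=k\psi(a+M)$ until $a+M=\max\{a,X\}$, and stay constant afterwards. Here
\[
\psi(x)=\min\{g(P),G(x)\}\Big(1-\frac{w}{2G(x)}\Big),
\]
which is positive and non-decreasing.

\begin{lemma}\label{lem:reach}
With these parameters, $a+M(1)\ge X$.
\end{lemma}
In words, the receiver's price has climbed to $X$ by the time its battery is empty.
\begin{proof}
Assume $X>a$. Then $\ell<g(P)$, so $a\ge\ell=w$. For $x\in[a,X]$, put $y=\min\{x,G(x)\}$, so that $y\le\min\{g(P),G(x)\}$. By \eqref{eq:G}, $y\ge x/2$ and $x-y\le2\sqrt x$. Using $1/(1-t)\le1+2t$ for $0\le t\le1/2$, we get
\[
\frac1{\psi(x)}\le\frac1y\Big(1+\frac{2w}x\Big)\le\frac1x+\frac4{x^{3/2}}+\frac{4w}{x^2}.
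\]
So $a+M$ reaches $X$ at
\begin{equation}
v=v_0+\frac1k\int_a^X\frac{dx}{\psi(x)}\le\frac{\ln(X/a)+16}{k}.\label{eq:reach}
\end{equation}
It remains to show that $\ln(X/a)\le L+2$, which follows if $A\le3a$. As $A\ge1$, we have $\ln(1+X)\le L+\ln A\le L+e^{A-2}$. The definition of $A$ now gives
\[
(1-e^{-2})e^A\le(1+\theta)+k\le e^{a+1}+e^{2a}\le2e^{2a}.
\]
Hence $A\le2a+1\le3a$.
\end{proof}

\begin{theorem}\label{thm:upper}
For the Gaussian channel and all $B_0,C,D,P$, we have $R(B_0)\le L+38$.
\end{theorem}
\begin{proof}
We verify Lemma \ref{lem:price} with $\sigma=1$ and $\rho=k+20$.

\textit{Condition (i).} For $z>0$, $H'(z)=-b$, where $b=\min\{P,(1/z-1)^+\}$ is the maximizing power. Also $H(z)=g(b)-zb\ge g(b)-1$. The function $h$ varies only where $\ell<H(z)<a$. There $a=g(\theta)-1$, and so $b<\theta$.

\textit{Condition (ii).} Write $G=G(s)$, so that $g(\pi)=\min\{g(P),G\}$. Since $H(e^{-s})\le s-1+e^{-s}\le s$, \eqref{eq:G} gives
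\begin{equation}
H(\lambda)\le\min\{s,g(P)\}\le2g(\pi).\label{eq:t1}
\end{equation}
Next, $\lambda+3\lambda'\le4(1+s)^2e^{-s}$. The logarithmic derivative of $(1+s)^2e^{G(s)-s}$ is $2/(1+s)-1\ge0$ for $s\le1$, and $2/(1+s)-1/\sqrt s\le0$ for $s\ge1$. Evaluating at $s=1$,
\begin{equation}
(\lambda+3\lambda')e^{G}\le16e^{w-1}.\label{eq:energy}
\end{equation}
The right side is at most $6\sqrt k\le k/2+18\le kw/2+18$. As $p/g(p)$ is increasing, $\pi/g(\pi)\le e^G/G$, and therefore
\begin{equation}
(\lambda+3\lambda')\pi\le\Big(\frac{kw}{2G}+18\Big)g(\pi).\label{eq:t2}
\end{equation}
Finally, we claim that in a profitable state
\begin{equation}
\partial_v\mu\le k\psi(s)=\Big(k-\frac{kw}{2G}\Big)g(\pi).\label{eq:t3}
\end{equation}
For $v<v_0$, this holds because $\partial_v\mu\le\frac k4\max\{\ell,H(\lambda)\}\le\frac k2g(\pi)$ and $G\ge w$. For $v>v_0$, \eqref{eq:mu} gives $a+M<H(\lambda)\le s$, so $\partial_v\mu\le k\psi(a+M)\le k\psi(s)$. Adding \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} proves (ii).

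\textit{Condition (iii).} No state with $u=1$ is profitable, as $H(1)=0$. In a profitable state with $v=1$, \eqref{eq:mu} and Lemma \ref{lem:reach} give $X\le\mu<H(\lambda)\le g(P)$. Hence $X=B_0/D$, and $D\mu\ge B_0$.
\end{proof}

\section{Lower Bound}
We prove the converse against a stronger opponent. For $\alpha,\beta\ge1$, an \emph{$(\alpha,\beta)$-policy} is a randomized online policy whose battery and arrivals are multiplied by $\alpha$ at the receiver and by $\beta$ at the transmitter. The time $\Toff$ always refers to the original link.

Our inputs consist of \emph{rounds}. A round is specified by finite levels $\theta\le q_1<\dots<q_n\le P$. It opens with arrivals $C$ and $D$, which fill both batteries. The receiver gets nothing more during the round. The transmitter keeps getting arrivals of size at most $C$, spaced at least $D$ apart in time. Stage $j$ brings the total energy supplied in the round, including the opening arrival, to exactly $Dq_j$. It ends at least $D$ time units after its last arrival. A round can be cut off at the end of any stage.

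If the round is cut after stage $j$, then the largest number of bits that the original link can send in it is exactly $Dg(q_j)$. This is an upper bound by \eqref{eq:jensen}. It is attained by spending each arrival immediately at power $q_j$, which takes at most $C/q_j\le D$ time per arrival.

\begin{lemma}\label{lem:round}
Let $x_0=0$ and $x_j=g(q_j)$. Let $0<y_1\le\dots\le y_n$ and $\zeta_j\ge0$ satisfy $H(\zeta_j)\le y_j$, and put
\[
c=\frac{\alpha+\beta\sum_j\zeta_jq_j/y_j}{\sum_j(x_j-x_{j-1})/y_j}.
\]
For every $(\alpha,\beta)$-policy and every fixed input preceding the round, there is a $j$ such that the policy sends at most $cDx_j$ bits in expectation in stages $1,\dots,j$.
\end{lemma}
\begin{proof}
Run the whole round, and let $b_j$ and $\gamma_j$ be the expected bits and \textit{on} time in stage $j$. Then $\sum_j\gamma_j\le\alpha D$. At most $\beta Dq_j$ energy is used in stage $j$, and $g(p)\le y_j+\zeta_jp$. So $b_j\le y_j\gamma_j+\beta D\zeta_jq_j$, and
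\begin{equation}
\sum_j\frac{b_j}{y_j}\le D\Big(\alpha+\beta\sum_j\frac{\zeta_jq_j}{y_j}\Big).\label{eq:abel}
\end{equation}
With $1/y_{n+1}=0$, the left side equals
\[
\sum_j(b_1+\dots+b_j)\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big).
\]
If $b_1+\dots+b_j>cDx_j$ for every $j$, this would exceed $cD\sum_j(x_j-x_{j-1})/y_j$, contradicting \eqref{eq:abel}.
\end{proof}
By causality, cutting the round after this stage $j$ does not change what the policy does before the cut. The choice of $j$ depends only on expectations. Repeated use of Lemma \ref{lem:round} therefore produces a fixed input.

\begin{theorem}\label{thm:lower}
For the Gaussian channel, suppose that $L_\beta=\ln\big(1+X/(A+\ln\beta)\big)\ge10$. For every $(\alpha,\beta)$-policy there is an input with $\Toff(B_0)<\infty$ on which
\[
\bbE B(\infty)\le\frac{\alpha B_0}{L_\beta-9}.
\]
Consequently, for all $B_0,C,D,P$,
\begin{equation}
L-9\le R_\infty(B_0)\le R(B_0)\le L+38.\label{eq:main}
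\end{equation}
\end{theorem}
\begin{proof}
Let $J=\lceil A+\ln\beta\rceil$ and $N=\ln(X/(3J))$. Since $J\le2(A+\ln\beta)$, we have $N\ge L_\beta-2\ge8$. Also $N\le e^A$.

\textit{One round.} For $x\in[J,X]$, index the stages by $j=J,\dots,\lfloor x\rfloor$, and take
\[
q_j=e^j-1,\qquad y_j=j+2J,\qquad \zeta_j=e^{-y_j}.
\]
These levels lie in $[\theta,P]$, $g(q_j)=j$, and $H(\zeta_j)\le y_j$. The denominator in Lemma \ref{lem:round} is
\[
S=\frac13+\sum_{j=J+1}^{\lfloor x\rfloor}\frac1{j+2J}\ge\frac13+\ln\frac x{4J}\ge\ln\frac x{3J}.
\]
In the numerator, $\beta\zeta_jq_j\le\beta e^{-2J}\le e^{-2A}\le N^{-2}$ and $\sum_j1/y_j\le S$. Hence $c\le\alpha(f(x)+N^{-2})$, where
\[
f(x)=1/\max\{1/3,\ \ln(x/(3J))\}.
\]

\textit{Chaining the rounds.} Start a counter $y$ at $Y=B_0/D\ge X$. While $y\ge J$, play a round with $x=\min\{y,X\}$, cut it after the stage $j$ given by Lemma \ref{lem:round}, and subtract $j$ from $y$. Note that $J\le j\le y$. When $y<J$, play a last round consisting of stage $J$ only, and stop all arrivals.

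An offline policy sends at least $B_0$ bits on this input. From the start of the last round onwards, the online policy sends at most $\alpha Dg(\beta q_J)\le2\alpha DJ$ bits, by \eqref{eq:jensen}. For the other rounds, as $f$ is non-increasing,
\begin{align*}
\sum_{\text{rounds}}j\,f(\min\{y,X\})&\le\int_0^Yf(\min\{x,X\})\,dx\\
&\le\frac YX\int_0^Xf(x)\,dx\\
&=Y\int_0^\infty\frac{e^{-t}\,dt}{\max\{1/3,N-t\}}.
\end{align*}
For $t\le N/2$ we have $1/(N-t)\le1/N+2t/N^2$. So the last integral is at most $1/N+2/N^2+3e^{-N/2}$. Since $\sum j\le Y$ and $2J/Y\le e^{-N}$,
\[
\frac{\bbE B(\infty)}{\alpha B_0}\le\frac1N+\frac3{N^2}+3e^{-N/2}+e^{-N}.
\]
For $N\ge8$ the last two terms add up to less than $4/N^2$. The right side is thus at most $1/N+7/N^2\le1/(N-7)\le1/(L_\beta-9)$.

For \eqref{eq:main}, take $\alpha=\beta=1$ and use Theorem \ref{thm:upper}. If $L<10$, the lower bound holds because $R_\infty\ge1$.
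\end{proof}

The next result tells us which end of the link should be over-provisioned.

\begin{corollary}\label{cor:aug}
Consider the Gaussian channel with $P=\infty$ and fixed $C,D,\beta$, and let $B_0\to\infty$. An $(\alpha,\beta)$-policy that always delivers a fixed fraction of $B_0$ in expectation needs $\alpha=\Omega(\ln B_0)$. Conversely, with $\beta=1$ and $\alpha=\ln B_0+O(1)$, a deterministic policy sends $B_0/19$ bits by time $\Toff(B_0)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:lower}. For the second, use the Gaussian prices with $w=1$ and $k=\alpha=\ln(1+X/a)+16$, where $v$ is now the empty fraction of the enlarged battery. Lemma \ref{lem:reach} holds by \eqref{eq:reach}, and conditions (i) and (iii) are verified as before. In the proof of Lemma \ref{lem:price}, keep $\Phi$ unchanged. Arrivals act on $v$ as before, but now $\dot v=1/(\alpha D)$ during transmission. So (ii) is needed only with $\partial_v\mu/\alpha$ in place of $\partial_v\mu$. By \eqref{eq:t1}, \eqref{eq:energy} and \eqref{eq:t3}, its three terms are at most $2g(\pi)$, $16g(\pi)$ and $g(\pi)$.
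\end{proof}

\section{Competitive Ratio for the Finish Time}
We now require all $B_0$ bits to be delivered. Let $\Ton$ be the time at which the online policy finishes. The metric of \cite{Nagda} is the worst case of $\Ton/\Toff(B_0)$. On the inputs above it is infinite, because the arrivals stop. To exclude this, call an input \emph{steady} if
\[
\Toff(nB_0)\le n\,\Toff(B_0)<\infty\quad\text{for all }n=1,2,\dots
\]

\begin{theorem}\label{thm:time}
Consider the Gaussian channel with $P=\infty$ and fixed $C,D$. As $B_0\to\infty$, the optimal competitive ratio of deterministic online policies over steady inputs is $(1+o(1))\ln B_0$.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$, let $B_0$ be large, and write $L(b)$ for \eqref{eq:L} with message size $b$. If $m=\Theta(\ln B_0)$, then $L(mB_0)=(1+o(1))\ln B_0$.

For the upper bound, let $m=\lceil(1+\epsilon)\ln B_0\rceil$ and run $\PRICE$ with the parameters for message size $mB_0$. As $L(mB_0)+38\le m$, it sends $B_0$ bits by time $\Toff(mB_0)\le m\Toff(B_0)$.

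For the lower bound, let $m=\lfloor(1-\epsilon)\ln B_0\rfloor$. Use the construction of Theorem \ref{thm:lower} for message size $mB_0$, with $\alpha=\beta=1$. Stages can be lengthened by waiting. So, for a large enough $\tau\ge D$, we can let the first stage of each round last $J\tau$ and every other stage last $\tau$. Precede the constructed rounds by a period of length $5J\tau$ without arrivals, and follow them by infinitely many rounds consisting of stage $J$ only.

The initial period and all stages end at times of the form $(5J+i)\tau$, and consecutive values of $i$ differ by at most $J$. The largest number of bits that can be sent by such a time is exactly $D(g(\theta)+i)$. As $0\le g(\theta)\le J$, for every $b>Dg(\theta)$,
\[
b/D+3J\le\Toff(b)/\tau\le b/D+6J.
\]
Since $6J\le3nJ$ for $n\ge2$, the input is steady. By the end of the constructed rounds, the online policy has sent at most
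\[
Dg(\theta)+\frac{mB_0}{L(mB_0)-9}<B_0
\]
bits. Hence $\Ton\ge\Toff(mB_0)\ge\tau mB_0/D$. As $J=O(\ln\ln B_0)$, we have $\Toff(B_0)\le(1+o(1))\tau B_0/D$, and the ratio is at least $(1-o(1))m$.
\end{proof}

\section{General Rate Functions}
In this section $P=\infty$, and $g$ is any rate function as in Section II. For $K>1$ and $j\ge0$, let
\[
p_j=g^{-1}(K^j),\qquad \delta_j=p_j/p_{j+1},\qquad z_j=K^j/p_j .
\]
The sequence $z_j$ is non-increasing and tends to $0$. Call $g$ \emph{slow} if $\Delta=\sum_{j\ge0}\delta_j$ is finite for some $K>1$. For example, $\ln(1+p)$ is slow, and $p^\gamma$ with $0<\gamma<1$ is not. Since $g(p)/p$ is non-increasing, considering $p\le q$ and $p>q$ separately gives
\begin{equation}
H(g(q)/q)\le g(q)\qquad\text{for all }q>0.\label{eq:Hq}
\end{equation}

\begin{lemma}\label{lem:fast}
Suppose that $g$ is not slow. Fix $K>2$ and $J\ge1$, and let $t_j=C/p_j$. There is an $n$ such that every random power profile with total energy at most $C$ sends, for some $j\in[J,n]$, fewer than $2t_jK^{j-1}$ bits in expectation by time $t_j$.
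\end{lemma}
A profile designed for the deadline $t_j$ sends $t_jK^j$ bits. So Lemma \ref{lem:fast} says that no single profile is good for all short deadlines.
\begin{proof}
Suppose that for every $n$ there is a profile violating the claim. Consider its expected energy and expected bits by each time $t_j$. Passing to a diagonal subsequence in $n$ and using \eqref{eq:jensen}, we obtain limits $U_j,W_j$ such that, for all $i>j\ge J$,
\begin{gather*}
0\le U_i\le U_j\le C,\qquad 2t_jK^{j-1}\le W_j\le t_jK^j,\\
W_j-W_i\le t_j\,g\big((U_j-U_i)/t_j\big).
\end{gather*}
As $t_jp_{j-1}=C\delta_{j-1}$, it follows that
\begin{equation}
W_i\le t_jK^{j-1}\ \Longrightarrow\ U_j-U_i\ge C\delta_{j-1}.\label{eq:imp}
\end{equation}
Since $W_i\le Cz_i\to0$, \eqref{eq:imp} applies for each $j$ and all large $i$. Thus $C\delta_{j-1}\le U_j-\lim_iU_i$, which tends to $0$. For large $j$ we then have $\delta_j\le K^{-2}$, so that $W_{j+1}\le\delta_jt_jK^{j+1}\le t_jK^{j-1}$. Now \eqref{eq:imp} applies with $i=j+1$. Summing over $j$ gives $\Delta<\infty$, a contradiction.
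\end{proof}

\begin{theorem}\label{thm:general}
Fix $g,C,D$, and let $P=\infty$.
\begin{enumerate}
\item[(a)] If $g$ is slow, then $R(B_0)$ and $R_\infty(B_0)$ are both $\Theta(\ln B_0)$ as $B_0\to\infty$.
\item[(b)] Otherwise, for every $B_0>0$, $R(B_0)=\infty$ and $R_\infty(B_0)=\max\{1,B_0/(Dg(\theta))\}$.
\end{enumerate}
\end{theorem}
In case (b), an online policy can guarantee nothing beyond what its initial charge can send.
\begin{proof}
\textit{Upper bound in (a).} Choose $k\ge2$, $k=O(\ln B_0)$, such that $e^{k/2}\min\{Cz_1,D\}\ge B_0$. We specify $\PRICE$ and apply Lemma \ref{lem:price}.

Divide $(0,1/2]$, from right to left, into intervals of lengths $\delta_{j-1}/(2\Delta)$, $j=1,2,\dots$ On the $j$th interval, let $\lambda$ rise linearly from $z_{j+1}$ to $z_j$, and let $\pi=p_{j-1}$. There, using \eqref{eq:Hq},
\begin{gather*}
H(\lambda)\le K^2g(\pi),\qquad\lambda\pi\le g(\pi),\\
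\lambda'\pi\le2\Delta z_jp_j=2\Delta Kg(\pi).
\end{gather*}
For $u>1/2$, let $\lambda(u)=z_1e^{k(u-1/2)}$. If $H(\lambda)>0$, let $\pi$ be the positive root of $g(\pi)=\lambda\pi$; otherwise the state is not profitable. Then $H(\lambda)\le g(\pi)$ and $\lambda'\pi=kg(\pi)$.

At the receiver, take $\ell=0$, $a=1$, $v_0=1/2$ and $M(v)=e^{k(v-1/2)^+}-1$. The function $h=\min\{1,H\}$ is constant near $0$, and $H$ is convex and non-increasing. So (i) holds with a $\sigma$ that does not depend on $B_0$. In a profitable state, $\partial_v\mu$ equals $2h(\lambda)$ for $v<v_0$ and, by \eqref{eq:mu}, $k\mu$ for $v>v_0$. Both are at most $kH(\lambda)$, so (ii) holds with $\rho=O(k)$. A blocked state has $\lambda=z_1e^{k/2}$ or $\mu=e^{k/2}$, which gives (iii).

\textit{Lower bound in (a).} Fix $J$ with $p_J\ge\theta$, and let $n=\lfloor\log_K(B_0/D)\rfloor$. Apply Lemma \ref{lem:round} with $\alpha=\beta=1$ and
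\[
q_j=p_j,\quad y_j=K^{j+1},\quad\zeta_j=z_{j+1},\qquad J\le j\le n,
\]
as \eqref{eq:Hq} permits. Here $\zeta_jq_j/y_j=\delta_j$, so
\[
c\le\frac{(1+\Delta)K^2}{(K-1)(n-J+1)}=O(1/\ln B_0).
\]
Play such rounds until the offline total reaches $B_0$, and then stop all arrivals. Each round is worth at most $B_0$ bits offline, so the offline total is at most $2B_0$. After the last round, at most $Dg(\theta)$ bits can be sent. Hence $\bbE B(\infty)\le2cB_0+Dg(\theta)=O(B_0/\ln B_0)$.

\textit{Part (b).} Fix $K>2$, choose $J\ge1$ with $t_J\le D$ and $Cz_J\le B_0$, and take $n$ from Lemma \ref{lem:fast}. Fill both batteries. Apply the lemma to the profile that the online policy would use if nothing more arrived, and wait for the resulting time $t_j$. In this time, an offline policy sends $t_jK^j=Cz_j\in[Cz_n,B_0]$ bits, and the online policy sends at most a fraction $2/K$ of this in expectation. Repeat until the offline total reaches $B_0$, and then stop all arrivals. This gives
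\begin{align*}
\bbE B(\Toff(B_0))&\le4B_0/K,\\
\bbE B(\infty)&\le4B_0/K+Dg(\theta).
\end{align*}
As $K$ is arbitrary, both lower bounds follow. Finally, transmitting at power $\theta$ during $[0,D]$ always sends $Dg(\theta)$ bits, which gives the equality for $R_\infty$.
\end{proof}

\textit{Discussion:} For the Gaussian channel, the growth of the loss is caused by the harvesting receiver. If the receiver has a conventional supply, we can set $\mu=0$ and drop $\Phi_2$ in Lemma \ref{lem:price}. Then \eqref{eq:t1} and \eqref{eq:energy}, with $w=1$, give loss at most $18$.

The lower bounds on the loss hold for any initial charge, since their inputs begin by filling both batteries. Our upper bounds do use the initial charge. If each battery starts with at least a fraction $\eta>0$ of its capacity, one can run $\PRICE$ with $B_0,C,D$ and all arrivals scaled by $\eta$. This leaves $L$ unchanged. An offline policy carries over to the scaled link, with $\eta$ times as many bits, by compressing its profile in time by the factor $\eta$ between consecutive arrivals. So the Gaussian loss is at most $(L+38)/\eta$.

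We have not optimized the constants in \eqref{eq:main}. Since $L\le\ln(1+\ln(1+P))$, they dominate at moderate peak powers, where the content of Theorem \ref{thm:upper} is a guarantee that is uniform over all arrivals, battery sizes and message sizes. Lastly, $\PRICE$ needs the common controller only for its ON-OFF decision, since the transmit power depends on the transmitter's battery alone. The energy cost of communicating that decision is not modeled here.

\end{document}
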